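\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\toD}{\xrightarrow{\ \mathcal D\ }}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\title[The logistic quantile correlation test]{A short proof of the limit theorem for the logistic weighted quantile correlation test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F05, 62G30, 60F05}
\keywords{Correlation test, logistic distribution, quantile process, Bahadur representation, Legendre polynomials, Wasserstein distance.}

\begin{abstract}
Balogh and Krauczi found the limiting null distribution of the weighted quantile correlation statistic for the logistic location-scale family, both as a functional of a Brownian bridge and as a series in independent Gaussian variables. We give a short self-contained proof of both forms. A second-moment calculation reduces the convergence to the central limit theorem for independent identically distributed summands. The series follows from Parseval's identity and Legendre's equation.
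\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The logistic distribution function and its quantile function are
\begin{equation}
\label{eq:logistic}
G(x)=\frac{1}{1+e^{-x}},\quad x\in\mathbb R,\qquad\quad Q(t)=\ln\frac{t}{1-t},\quad 0<t<1 .
\end{equation}
Balogh and Krauczi \cite{BK} studied a weighted quantile correlation test of fit to the location-scale family of $G$ and determined its limiting null distribution. The aim of this note is to prove their result, in full, by a direct calculation.

Correlation tests built on the $L_2$-Wasserstein distance go back to del Barrio, Cuesta-Albertos, Matr\'an and Rodr\'{\i}guez-Rodr\'{\i}guez \cite{BCMR}, who analysed them by approximating the quantile process with Brownian bridges. Weighted versions are due to de Wet \cite{W} and Cs\"org\H o \cite{Cs}. The proof in \cite{BK} takes the convergence from the general limit theorem of \cite{Cs}, and checks its hypotheses by means of the limit laws of the sample extremes. The series form is then derived from the Karhunen--Lo\`eve expansion of Anderson and Darling \cite{AD} and a long computation with the generating function of the Jacobi polynomials. A more elementary general theory was developed by del Barrio, Gin\'e and Utzet \cite{BGU}, who reduce weighted $L_2$ functionals of the quantile process to quadratic forms in exponential variables and prove limit theorems for these forms. For the quantile process in unweighted $L_p$ spaces see \cite{BeK} and \cite[Section 2]{BGLR}.

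We use none of these limit theorems. Instead we expand the mean square of the difference between the quantile process and its usual linearization at a point $t$. After multiplication by $t(1-t)$ the three terms are uniformly bounded, and in the limit they give $1-2+1=0$. The cross term, which is the only one involving a joint distribution, is found exactly by one integration by parts. One bound covers the whole interval $(0,1)$, so there is no Gaussian coupling, no truncation and no separate treatment of the extremes. This economy comes from the explicit moments of logistic order statistics, and we do not claim to recover the general theorems of \cite{Cs,BGU}.

The ingredients are classical. The linearization is Bahadur's \cite{Ba}, and its mean-square error for a single order statistic was studied by Duttweiler \cite{Du}. Stigler \cite{St}, using H\'ajek's projection method, approximated linear functions of order statistics in mean square by sums of independent variables. These two papers are the closest in method to this one. The integration by parts is a case of the covariance identity associated with Hoeffding and Stein. The moments of logistic order statistics appear in Birnbaum and Dudman \cite{BD}. Our orthogonal basis is, up to normalization and weight, that of \cite{AD}; see also \cite{WV}.

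Section \ref{sec:tests} puts the statistics in Hilbert space form. The limit law is Theorem \ref{thm:integral} in Section \ref{sec:logistic}, and its series form is Theorem \ref{thm:series} in Section \ref{sec:series}. Each rests on one lemma, and the two lemmas are proved in the appendices.

\section{Weighted quantile correlation statistics in Hilbert space}
\label{sec:tests}

Let $X_1,\dots,X_n$, $n\ge2$, be independent with a common continuous distribution function $F$. Write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics and $Q_n(t)=X_{\lceil nt\rceil,n}$ for the sample quantile function. Given a probability density $w>0$ on $(0,1)$, let $H=L_2((0,1),w(t)\dd t)$, with norm $\|\cdot\|$, and put
\[
\ip fg=\int_0^1 f(t)g(t)w(t)\dd t,\qquad S(f)=\|f\|^2-\ip f1^2 .
\]
Let $Q\in H$ be a quantile function with $\nu:=S(Q)>0$. The statistics for testing fit to its location-scale family and to its location family are, respectively,
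\[
V_n=1-\frac{\bigl[\ip{Q_n}{Q}-\ip{Q_n}{1}\ip Q1\bigr]^2}{\nu\,S(Q_n)},
\qquad W_n=S(Q_n-Q).
\]
Both are unchanged by a shift of the sample, and $V_n$ is also unchanged by a change of scale.

Let $\Pi$ be the orthogonal projection of $H$ onto $\{1,Q\}^\perp$. The functions $1$ and $(Q-\ip Q1)/\sqrt\nu$ are orthonormal, so
\begin{equation}
\label{eq:proj}
\|\Pi f\|^2=S(f)-\frac1\nu\bigl[\ip fQ-\ip f1\ip Q1\bigr]^2,\qquad f\in H .
\end{equation}
Thus $V_n=\|\Pi Q_n\|^2/S(Q_n)$. Since $\Pi Q=0$, in terms of the quantile process $\xi_n=\sqrt n\,(Q_n-Q)$ we have
\begin{equation}
\label{eq:stat}
nV_n=\frac{\|\Pi\xi_n\|^2}{S(Q+\xi_n/\sqrt n)},\qquad nW_n=S(\xi_n).
\end{equation}

To find the limit of $\xi_n$ we use the following textbook result.

\begin{theorem*}[Central limit theorem, {\cite[Section 1.8]{VW}}]
Let $Y_1,Y_2,\dots$ be independent, identically distributed, centred random elements of a separable Hilbert space, with $E\|Y_1\|^2<\infty$. Then $n^{-1/2}\sum_{i=1}^nY_i$ converges in distribution to the centred Gaussian element with the same covariance as $Y_1$.
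\end{theorem*}

This is only a short step from the theorem in $\mathbb R^m$. In an orthonormal basis $(e_k)$, the part of the normalized sum beyond the first $m$ coordinates has mean square norm $\sum_{k>m}E\ip{Y_1}{e_k}^2$, which does not depend on $n$ and tends to $0$ as $m\to\infty$.

\section{The logistic families and their limiting distributions}
\label{sec:logistic}

From now on $Q$ is given by \eqref{eq:logistic} and, as in \cite{W,BK},
\[
w(t)=6t(1-t),\qquad 0<t<1 .
\]
Let $\psi=\Gamma'/\Gamma$, and recall that for positive integers $k$
\begin{equation}
\label{eq:psi}
\psi(k)=\ln k+O(1/k),\qquad \psi'(k)=\sum_{i\ge k}i^{-2}=1/k+O(1/k^2).
\end{equation}
If $U$ has the $\mathrm{Beta}(k,j)$ distribution with $k,j\ge1$, the beta integral gives
\[
Ee^{sQ(U)}=E\bigl[U^s(1-U)^{-s}\bigr]=\frac{\Gamma(k+s)\Gamma(j-s)}{\Gamma(k)\Gamma(j)},\qquad |s|<1 .
\]
Differentiating the logarithm at $s=0$, we get
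\begin{equation}
\label{eq:moments}
EQ(U)=\psi(k)-\psi(j),\qquad \operatorname{Var}Q(U)=\psi'(k)+\psi'(j).
\end{equation}
In particular, because $w$ is the $\mathrm{Beta}(2,2)$ density,
\begin{equation}
\label{eq:nu}
\ip Q1=0,\qquad \nu=2\psi'(2)=\frac{\pi^2}{3}-2 .
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{BK}}]
\label{thm:integral}
Suppose that $F(x)=G((x-\theta)/\sigma)$ for some $\theta\in\mathbb R$ and $\sigma>0$. Then $nV_n\toD V$ as $n\to\infty$, where
\begin{equation}
\label{eq:V}
\begin{split}
V={}&\frac1\nu\left\{\int_0^1\frac{6B^2(t)}{t(1-t)}\dd t-\left[\int_0^16B(t)\dd t\right]^2\right\}\\
&-\left[\frac1\nu\int_0^16B(t)\ln\frac{t}{1-t}\dd t\right]^2 .
\end{split}
\end{equation}
Here $\nu=\pi^2/3-2$, $B$ is a standard Brownian bridge, and the integrals exist almost surely.
\end{theorem}

\begin{rem}
For $\sigma=1$ the same proof gives de Wet's result \cite{W} that $nW_n\toD W$, where $W$ is the expression in braces in \eqref{eq:V}.
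\end{rem}

By invariance we may assume that $X_i=Q(U_i)$, with $U_1,U_2,\dots$ independent and uniform on $(0,1)$. Put
\[
Y_i(t)=\frac{t-I\{U_i\le t\}}{t(1-t)},\qquad \eta_n=\frac1{\sqrt n}\sum_{i=1}^nY_i,\qquad \xi(t)=\frac{B(t)}{t(1-t)} .
\]

\begin{lemma}
\label{lem:linear}
As $n\to\infty$, $E\|\xi_n-\eta_n\|^2\to0$.
\end{lemma}

This is the three-term calculation described in the Introduction. It is carried out in Appendix \ref{app:linear}.

\begin{proof}[Proof of Theorem \ref{thm:integral}]
The processes $t-I\{U_1\le t\}$ and $B(t)$ are centred, and both have covariance $\min(s,t)-st$. Hence $E\|Y_1\|^2=E\|\xi\|^2=6$, and $\xi$ is a centred Gaussian element of $H$ with the same covariance as $Y_1$. The three integrals in \eqref{eq:V} are $\|\xi\|^2$, $\ip\xi1$ and $\ip\xi Q$, so they exist almost surely.

The central limit theorem gives $\eta_n\toD\xi$ in $H$, and so $\xi_n\toD\xi$ by Lemma \ref{lem:linear}. Therefore the numerator in \eqref{eq:stat} tends to $\|\Pi\xi\|^2$ in distribution, and the denominator tends to $S(Q)=\nu$ in probability. Finally, $\|\Pi\xi\|^2/\nu=V$ by \eqref{eq:proj} and \eqref{eq:nu}.
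\end{proof}

\section{Series representations of the limits}
\label{sec:series}

We now expand $\xi$ in a basis of $H$. Let $p_k(t)=\sqrt{2k+1}\,P_k(2t-1)$, $k\ge0$, where $P_k$ is the Legendre polynomial of degree $k$. The $p_k$ are orthonormal for Lebesgue measure on $(0,1)$ and satisfy
\begin{equation}
\label{eq:legendre}
(wp_k')'=-6k(k+1)p_k ,
\end{equation}
as well as $p_k(1)=\sqrt{2k+1}$ and $p_k(1-t)=(-1)^kp_k(t)$; see \cite[Chapter 22]{AS}. Integration by parts and \eqref{eq:legendre} give $\ip{p_k'}{p_l'}=6k(k+1)\delta_{kl}$. The derivatives $p_1',p_2',\dots$ span the polynomials, which are dense in $H$. They therefore form an orthogonal basis, and Parseval's identity reads
\begin{equation}
\label{eq:parseval}
\ip fg=\sum_{k=1}^\infty\frac{\ip f{p_k'}\ip g{p_k'}}{6k(k+1)},\qquad f,g\in H .
\end{equation}

\begin{theorem}[{\cite[Theorem 2]{BK}}]
\label{thm:series}
The variables $Z_k=\int_0^1B(t)p_k'(t)\dd t$, $k\ge1$, are independent and standard normal. Almost surely both series below converge, and
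\begin{equation}
\label{eq:series}
V=\frac1\nu\sum_{k=2}^\infty\frac{6}{k(k+1)}Z_k^2
-\left[\frac1\nu\sum_{l=1}^\infty\frac{3\sqrt{4l+1}}{l(l+1)(2l-1)(2l+1)}Z_{2l}\right]^2 .
\end{equation}
\end{theorem}

\begin{rem}
The proof also gives the expansion $W=\sum_{k\ge2}6Z_k^2/(k(k+1))$ of \cite{W}.
\end{rem}

The coordinates of $Q$ are given by the next lemma. It is equivalent to \cite[Lemma 2]{BK}, and Appendix \ref{app:coeff} derives it directly from \eqref{eq:legendre}.

\begin{lemma}
\label{lem:coeff}
Let $c_k=\ip Q{p_k'}$, $k\ge1$. Then $c_k=0$ for odd $k$, and
\[
c_k=\frac{12\sqrt{2k+1}}{(k-1)(k+2)}\qquad\text{for even }k .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:series}]
The $Z_k$ are centred and jointly Gaussian. Their covariances are unchanged if $B(t)$ is replaced by $t-I\{U_1\le t\}$, and
\[
\int_0^1\bigl(t-I\{U_1\le t\}\bigr)p_k'(t)\dd t=p_k(U_1)-\int_0^1p_k(t)\dd t=p_k(U_1).
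\]
Hence $EZ_kZ_l=E\,p_k(U_1)p_l(U_1)=\delta_{kl}$, which is the first assertion.

We have $\ip\xi{p_k'}=6Z_k$. On the almost sure event $\{\xi\in H\}$, \eqref{eq:parseval} thus gives the convergent expansions
\[
\|\xi\|^2=\sum_{k=1}^\infty\frac{6}{k(k+1)}Z_k^2,\qquad
\ip\xi Q=\sum_{k=1}^\infty\frac{c_k}{k(k+1)}Z_k .
\]
Since $p_1'=2\sqrt3$, the first term of the first series is $3Z_1^2=\ip\xi1^2$. Substituting into $V=S(\xi)/\nu-\ip\xi Q^2/\nu^2$ and using Lemma \ref{lem:coeff} with $k=2l$ yields \eqref{eq:series}.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:linear}}
\label{app:linear}

\begin{proof}
Fix an irrational $t\in(0,1)$, and put $k=\lceil nt\rceil$ and $j=n+1-k=\lceil n(1-t)\rceil$. Then $Q_n(t)=Q(U_{k,n})$, where the uniform order statistic $U_{k,n}$ has the $\mathrm{Beta}(k,j)$ distribution. Its mean is $k/(n+1)$ and its variance is at most $1/n$, so $U_{k,n}\to t$ in probability.

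\smallskip
\emph{The squares.} Clearly $t(1-t)E\eta_n^2(t)=1$. For $x>0$ put
\[
d(x)=\psi(\lceil x\rceil)-\ln x,\qquad h(x)=x\psi'(\lceil x\rceil)+2x\,d(x)^2 .
\]
By \eqref{eq:psi}, $h(x)\to1$ as $x\to\infty$. Also $h$ is locally bounded and $h(x)\to0$ as $x\to0$, so $h$ is bounded on $(0,\infty)$. From \eqref{eq:moments} and $Q(t)=\ln(nt)-\ln(n-nt)$ we obtain
\begin{equation}
\label{eq:square}
\begin{split}
t(1-t)E\xi_n^2(t)&=nt(1-t)\Bigl\{\psi'(k)+\psi'(j)+\bigl[d(nt)-d(n-nt)\bigr]^2\Bigr\}\\
&\le(1-t)h(nt)+t\,h(n-nt).
\end{split}
\end{equation}

\smallskip
\emph{The cross term.} Let $K(u)=\min(u,t)-ut$, so that $K'(u)=I\{u\le t\}-t$ for $u\ne t$ and
\[
t(1-t)\,\xi_n(t)\eta_n(t)=-\sum_{i=1}^n\bigl[Q(U_{k,n})-Q(t)\bigr]K'(U_i).
\]
In the $i$th summand hold all variables but $U_i$ fixed. Then $U_{k,n}=\min(\max(U_i,a),b)$, where $a$ and $b$ are the $(k-1)$st and $k$th smallest of the other variables, with $a=0$ if $k=1$ and $b=1$ if $k=n$. So the bracket is a continuous, piecewise smooth function of $U_i$, with derivative $Q'(U_i)I\{U_i=U_{k,n}\}$ except at $a$ and $b$. Integrate by parts in $U_i$. There are no boundary terms, because at $0$ and $1$ the bracket grows at most logarithmically while $K$ vanishes linearly. Almost surely $U_i=U_{k,n}$ for exactly one $i$, and hence
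\begin{equation}
\label{eq:cross}
t(1-t)E\,\xi_n(t)\eta_n(t)=\sum_{i=1}^nE\bigl[Q'(U_i)K(U_i)I\{U_i=U_{k,n}\}\bigr]=E\rho(U_{k,n}),
\end{equation}
where
\[
\rho(u)=Q'(u)K(u)=\frac{K(u)}{u(1-u)}=\min\left(\frac tu,\frac{1-t}{1-u}\right).
\]
The function $\rho$ is continuous, $0\le\rho\le1$ and $\rho(t)=1$. Therefore $E\rho(U_{k,n})\to1$.

\smallskip
\emph{Conclusion.} By \eqref{eq:square} and \eqref{eq:cross},
\[
t(1-t)E\bigl[\xi_n(t)-\eta_n(t)\bigr]^2\le\bigl[(1-t)h(nt)+t\,h(n-nt)\bigr]-2E\rho(U_{k,n})+1 .
\]
For every irrational $t$ the right side is at most $1+\sup h$ and tends to $1-2+1=0$. The integral of the left side over $(0,1)$ is $\frac16E\|\xi_n-\eta_n\|^2$, so dominated convergence proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:coeff}}
\label{app:coeff}

\begin{proof}
For odd $k$ the integrand $wQp_k'$ changes sign under $t\mapsto1-t$, so $c_k=0$. Let $k\ge2$ be even. From $wQ'=6$ we get $(wQ)''=-12Q-36(2t-1)/w$. Differentiate \eqref{eq:legendre}, multiply by $wQ$ and integrate by parts twice. The boundary terms are $O(t\ln(1/t))$ near $0$, and similarly near $1$, so they vanish. This gives
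\begin{align*}
6k(k+1)c_k&=-\int_0^1wQ\,(wp_k')''\dd t=-\int_0^1(wQ)''\,wp_k'\dd t\\
&=12c_k+36\int_0^1(2t-1)p_k'(t)\dd t .
\end{align*}
The last integral equals $p_k(1)+p_k(0)-2\int_0^1p_k\dd t=2\sqrt{2k+1}$. Since $k(k+1)-2=(k-1)(k+2)$, the formula follows.
\end{proof}

\end{document}
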